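# Efficient or Impossible: Estimation and Inference of the Win Ratio for Any Number of Hierarchical Endpoints Subject to Censoring and Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The win ratio (WR) compares two treatments through endpoints ranked by clinical priority. For a censored survival endpoint followed by one endpoint that may be missing, Liu et al. (2026a) proposed a nonparametric maximum likelihood estimator (NPMLE), derived its variance on a finite support, and left richer hierarchies open. In this paper, we determine exactly how far that approach extends. We allow any number of discrete or continuous endpoints, and any mechanism that coarsens at random and leaves complete records with probability bounded away from zero. Under a mild complexity condition, only two cases occur. If a combinatorial quantity of the design, its splitting number, is finite, then the NPMLE is root-$n$ consistent, asymptotically normal and efficient, uniformly over all outcome distributions and mechanisms. It needs no smoothness, working model or tuning parameter. If the splitting number is infinite, then no estimator of the WR is uniformly consistent. Thus there are no intermediate rates, and the NPMLE is efficient whenever uniform estimation is possible at all. The main tool is a subexponential growth bound for random intervals, which controls the inverse information operator. We also give uniformly valid confidence intervals and classify several trial designs.

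## 1 Introduction

Many randomized trials record several endpoints and rank them by clinical importance. The win ratio (WR) of Pocock et al. (2012) compares a treated and a control participant on the first endpoint at which they differ. It is the probability that the treated participant wins divided by the probability that he or she loses. When outcomes are censored or missing, counting undecided comparisons as ties changes the quantity being estimated (Li et al., 2024; Mao, 2024).

Liu et al. (2026a) replaced counting by the estimation of distributions. They merged a terminal event time and one non-survival endpoint into a single $\mathcal S$-score. Censoring of the first endpoint and missingness of the second then both act as right censoring of the score. The nonparametric maximum likelihood estimator (NPMLE) of the WR is therefore a Kaplan–Meier plug-in of the type introduced by Efron (1967). They derived its variance for finitely supported outcomes and called for a distribution-based method for general hierarchies. Subsequent proposals treat several ordinal endpoints (Liu et al., 2026b), hierarchical survival endpoints (Fang and Li, 2026a,b) and general coarsened outcomes (Li, Lei and Dong, 2026). They use working models for the outcomes or for the observation process.

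The NPMLE needs no such model and is defined for every hierarchy, but its behavior is known mainly case by case. It is asymptotically normal for doubly censored and partly interval-censored data under regularity conditions (Gu and Zhang, 1993; Huang, 1999). Consistency has been studied for middle-censored data (Jammalamadaka and Mangalam, 2003). It can be inconsistent for bivariate censored data (Tsai et al., 1986). The closest general theory is that of van der Laan (1995, 1996a), who proved efficiency under conditions that keep the probabilities of the observed sets away from zero and control the inverse information operator. Zou et al. (2026) studied nonparametric likelihood under non-monotone missingness. In the other direction, Robins and Ritov (1997) showed that ignorable missingness alone need not permit uniform estimation. An argument on a fixed finite support cannot separate these cases. What matters is whether its conclusion survives as the endpoints are measured more finely.

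In this paper, we show that one combinatorial quantity separates them. When it is finite, the NPMLE of the WR is uniformly efficient. When it is infinite, no estimator is uniformly consistent. The first statement is the main contribution. It allows observed sets of arbitrarily small or zero probability, and observed sets that are nested or overlapping at arbitrarily many scales. Its proof uses the fact that a hierarchy is a total order.

The paper proceeds as follows. Section 2 gives the set-up and the results. Section 3 applies them to trial designs, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and set-up

Consider independent groups $z\in\{a,b\}$ with $n_z$ independent participants each. The full outcome $X$ has law $P_z$ on a standard Borel space $\mathcal X$. The hierarchy is a Borel total order $\prec$ on $\mathcal X$, typically the lexicographic order on vectors of endpoints. Equal outcomes are ties. A *threshold* is a set $\{x:x\succ s\}$ or $\{x:x\succeq s\}$.

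For each participant we observe the set $O$ of outcomes compatible with the data. Either the record is complete, $O=\{X\}$, or it is an incomplete record $A\ni X$ from a family $\mathcal A$ determined by the design. We take $\mathcal A$ to be a standard Borel space in which the relation $x\in A$ is Borel. Let $\mathcal B$ consist of the members of $\mathcal A$ and the thresholds.

**Assumption 1 (Finite complexity).** There is an integer $v$ such that any $j\ge2$ members of $\mathcal B$ divide $\mathcal X$ into at most $j^v$ nonempty cells.

This is equivalent to $\mathcal B$ having finite Vapnik–Chervonenkis (VC) dimension. It holds with $v=4K$ if there are $K$ real endpoints and a record confines each of them to a point, an interval or the whole line.

Within a group, let $\Lambda_x(E)$ be the probability, given $X=x$, of an incomplete record belonging to $E\subset\mathcal A$.

**Assumption 2 (Coarsening at random and positivity).** For all $x,y\in\mathcal X$, the measures $\Lambda_x$ and $\Lambda_y$ agree on the records that contain both $x$ and $y$. Moreover, $\Lambda_x(\mathcal A)\le1-\varepsilon$ for a fixed $\varepsilon\in(0,1)$.

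The first part is the usual coarsening at random (CAR) condition (Heitjan and Rubin, 1991; Gill et al., 1997). It includes non-informative censoring and data missing at random. The mechanism is unknown and may differ between groups.

### 2.2 The win ratio estimand and its NPMLE

For independent $X_a\sim P_a$ and $X_b\sim P_b$, put
$$
p_W=\Pr(X_a\succ X_b),\qquad p_L=\Pr(X_a\prec X_b),\qquad \theta=p_W/p_L .
$$
In a group of size $n$, an NPMLE maximizes $\prod_iQ(O_i)$ over all probability measures $Q$. A maximizer exists, because only the masses of finitely many cells matter. Perturbing its density shows that it is *self-consistent* (Turnbull, 1976):
$$
Q(O_i)>0\ \text{ for all } i,\qquad Q=\frac1n\sum_{i=1}^nQ(\,\cdot\mid O_i).\tag{1}
$$
We let $\widehat P_z$ be any measurable solution of (1), that is, any fixed point of the EM algorithm. The estimator $\widehat\theta$ is the WR of $(\widehat P_a,\widehat P_b)$. In the two-endpoint setting of Liu et al. (2026a), this is their $\mathcal S$-score method.

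The information operator of group $z$ acts on $L^2(P_z)$ by
$$
\mathcal I_zu=E\big[E\{u(X)\mid O\}\mid X\big].
$$
It is self-adjoint and $\varepsilon\le\mathcal I_z\le1$, since a record is complete with conditional probability at least $\varepsilon$. Define
$$
f_a(x)=\frac{\Pr(x\succ X_b)-\theta\Pr(x\prec X_b)}{p_L},\qquad
f_b(x)=\frac{\Pr(X_a\succ x)-\theta\Pr(X_a\prec x)}{p_L},
$$
and let $\varphi_z(O)=E\{(\mathcal I_z^{-1}f_z)(X)\mid O\}$.

### 2.3 The splitting number of a design

A set $B$ *splits* a record $A$ if $A$ contains outcomes both inside and outside $B$. Such a record does not reveal whether $X\in B$. A set of outcomes *pierces* a family of records if each record contains one of those outcomes.

**Definition.** The *splitting number* $\kappa$ is the smallest integer such that, for every $B\in\mathcal B$, every finite family of records split by $B$ can be pierced by $\kappa$ outcomes. If there is no such integer, $\kappa=\infty$.

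The splitting number depends only on the hierarchy and on the kinds of incomplete record that the design can produce. It can be found before any data are collected.

### 2.4 Efficiency or impossibility

Fix $c\in(0,1/4]$. Let $\mathcal P$ contain all pairs of outcome laws and mechanisms that satisfy Assumption 2 and have $p_L\ge c$.

**Theorem 1.** Suppose Assumption 1 holds.

(a) If $\kappa<\infty$, then, uniformly over $\mathcal P$ as $n=n_a+n_b\to\infty$ with $\min(n_a,n_b)\ge cn$,
$$
\widehat\theta-\theta=\sum_{z\in\{a,b\}}\frac1{n_z}\sum_{i=1}^{n_z}\varphi_z(O_{zi})+o_p(n^{-1/2}).\tag{2}
$$
The functions $\varphi_z$ have mean zero, are uniformly square integrable, and are the efficient influence functions. No regular estimator has a smaller asymptotic variance, even if the mechanisms are known.

(b) If $\kappa=\infty$, then for all $n_a,n_b$ and every estimator $\widetilde\theta$,
$$
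\sup_{\mathcal P}\ \Pr\left\{|\widetilde\theta-\theta|\ge\frac{(1-\varepsilon)^2}{4(v+2)^2}\right\}\ge\frac13 .
$$
This remains true when only finitely supported outcome laws are allowed.

Part (a) follows from a one-sample result. Let $\mathcal F$ be the class of functions $f=\int1_B\,\varpi(dB)$, where $\varpi$ is a signed measure on thresholds with total variation at most one. We write $Pf=\int f\,dP$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $\kappa<\infty$. In a single group of size $n$, every self-consistent estimator satisfies $\sup_{B\in\mathcal B}|\widehat P(B)-P(B)|=O_p(n^{-1/2})$ and
$$
\widehat Pf=\frac1n\sum_{i=1}^nE\{(\mathcal I^{-1}f)(X_i)\mid O_i\}+o_p(n^{-1/2}).
$$
Both statements are uniform over $f\in\mathcal F$ and over all designs, laws and mechanisms with given $(v,\kappa,\varepsilon)$.

**Remark 1 (Idea of the proof).** The estimation error is an empirical process evaluated at a Neumann series for an estimated inverse information operator. The terms of the series shrink geometrically in $L^2$, but slowly when $\varepsilon$ is small. Meanwhile, their complexity appears to grow exponentially, since each record splits further records. We write each term as the mean of a random simple function, and use the total order to show that its number of pieces grows *subexponentially*. The geometric decay then prevails for every $\varepsilon>0$.

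Several ingredients have precedents. The starting identity is a variant of that of van der Laan (1995). Sparsifying by sampling is Maurey's method (Pisier, 1981). The link between slow growth and regularity of inverses goes back to Hulanicki (1972). The layering of intervals is in the spirit of Kierstead and Trotter (1981). Part (b) combines the mixture argument of Robins and Ritov (1997) with a theorem of Matoušek (2004).

### 2.5 Variance estimation and confidence intervals

Let $\sigma_n^2=\sum_zE\varphi_z^2/n_z$. It is not necessary to estimate $\mathcal I_z^{-1}$, because half-sampling (Wu, 1990) recovers the distribution of $\widehat\theta$. For simplicity, take $n_a$ and $n_b$ even. Let $\theta^*$ be the estimate from a random half of each group, drawn without replacement. Let $q_\alpha$ be the $\alpha$-quantile of $\theta^*-\widehat\theta$ given the data.

**Corollary 1.** In case (a), uniformly over the members of $\mathcal P$ with $n\sigma_n^2\ge c$, the ratio $(\widehat\theta-\theta)/\sigma_n$ is asymptotically standard normal. The coverage of $[\widehat\theta-q_{1-\alpha/2},\ \widehat\theta-q_{\alpha/2}]$ tends uniformly to $1-\alpha$.

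## 3 Application to Trial Designs

Below, $h$ is the time horizon. An event time beyond $h$ is coded as $h+1$.

**Example 1 (Interval records).** If every record is an interval of the order $\prec$, then $\kappa\le2$ and we may take $v=3$. Indeed, a record split by $B\in\mathcal B$ extends beyond $B$ on the left or on the right. Given finitely many that extend to the left, choose from each a point to the left of $B$. The largest of these points lies in all of them. The right side is treated in the same way.

This contains the $\mathcal S$-score design, with continuous endpoints. It also contains every design in which a record gives the first few endpoints exactly, confines the next to an interval, and says nothing about the rest. The guarantee does not depend on the number of endpoints. On the real line, Theorem 2 covers doubly censored, partly interval-censored and middle-censored data under Assumption 2, with no density or separation condition.

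**Example 2 (Non-monotone missingness).** Let survival be followed by ordinal endpoints with $M$ joint levels and then by a continuous endpoint, all assessed at $h$ among survivors. Survival may be censored, and the ordinal endpoints may be missing in any pattern. The continuous endpoint is recorded only when all the ordinal ones are. Every incomplete record contains one of the $M$ outcomes that specify survival, the ordinal levels, and a fixed value of the last endpoint. Hence $\kappa\le M$, and the NPMLE is uniformly efficient.

**Example 3 (Death, then time to hospitalization).** Let $T$ and $U$ be these two times. A participant hospitalized at $u$ and censored at $t>u$ has the record $\{T>t,\ U=u\}$. These records are disjoint for different $u$, and all are split by the threshold $\{T=h+1\}$. Hence $\kappa=\infty$. For this classical hierarchy, CAR alone does not permit uniformly consistent estimation.

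**Example 4 (An interim assessment).** Let survival be followed by a binary endpoint $Y$, assessed at a visit before $h$ and possibly missing. A later death with $Y$ missing gives the record $\{T=s\}$. A later censoring with $Y=1$ gives $\{T>t,\ Y=1\}$. The second record splits the first for every $s\in(t,h]$, so $\kappa=\infty$. If $Y$ is assessed at $h$ instead, Example 2 applies. The timing of a single binary endpoint thus moves the design across the dichotomy.

**Remark 2.** Part (b) concerns the whole CAR model, in which censoring may depend on anything already observed. It does not contradict methods that assume censoring independent of all endpoints. Under that stronger assumption, one may group the hospitalization times of censored participants in Example 3 into $d$ bins. This preserves CAR and gives $\kappa\le d+1$, so part (a) applies to the reduced data. Such deliberate coarsening was used by van der Laan (1996b) for bivariate survival.

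## 4 Concluding Remarks

We have characterized the designs for which the distribution-based approach to the WR succeeds. With a finite splitting number, the conclusions suggested by a finite-support calculation hold uniformly at every resolution, including the continuous one. With an infinite splitting number, the failure is shared by all estimators, and an additional assumption is needed.

The results have limitations. The comparison must be a total order, so clinical margins and auxiliary covariates are not treated. Positivity is needed, and CAR itself is not checked. The constants in the proof are large, and we have not studied finite-sample performance numerically.

## A Appendix: Technical Proofs

### A.1 Preliminaries

In Sections A.1–A.4 we consider one group and assume $1\le\kappa<\infty$. Unless indicated, constants depend only on $(v,\kappa,\varepsilon)$. All $O_p$ and $o_p$ terms are uniform. Our classes are Borel-parametrized, so the suprema and families of records below are universally measurable.

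Let $\mathcal C_N$ be the class of intersections of at most $N$ members of $\mathcal B$ or their complements. Let $\partial D$ be the family of records split by $D$. If $D\in\mathcal C_N$, each such record is split by one of the $N$ members defining $D$. Hence every finite subfamily of $\partial D$ is pierced by $N\kappa$ points. Let $\mathcal M_N(M)$ be the class of mixtures $\int1_D\,\varpi(dD)$ over $\mathcal C_N$ with total variation at most $M$. We write $P_A=P(\cdot\mid A)$, and $P_n$ for the empirical law of the full outcomes $X_i$.

We use two standard inequalities.

**(E1)** Suppose a class of functions bounded by one has $L^2$ covering numbers at most $(a/s)^V$ for $0<s\le1$ under every probability measure, where $a\ge e$ and $V\ge1$. If its second moments are at most $r\le1$, then its empirical means deviate from their expectations by a supremum with mean at most
$$
C\left\{\sqrt{rV\log(a/r)/n}+V\log(a/r)/n\right\}
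$$
(Chernozhukov et al., 2014, Corollary 5.1). By Assumption 1 and Assouad (1983), both $\mathcal B$ and the dual class $\{A\mapsto1(x\in A):x\in\mathcal X\}$ are VC. So (E1) applies to the dual class multiplied by any fixed weight in $[0,1]$. It applies to $\mathcal C_N$ with $V\le CN$ and $a\le C\sqrt N$.

**(E2)** For fixed $N,M$ there are $w<2$ and $C$ such that, for $0<s\le1$,
$$
E\sup\left\{\sqrt n\,|(P_n-P)\phi|:\phi\in\mathcal M_N(M),\ P\phi^2\le s^2\right\}\le C\left(s^{1-w/2}+s^{-w}n^{-1/2}\right)
$$
(van der Vaart and Wellner, 1996, Theorem 2.6.9; 2011, Theorem 2.1).

**Lemma 1.** For $D\in\mathcal C_N$ and any $\sigma$-finite measure $\mu$ on $\mathcal A$, we have $\mu(\partial D)\le N\kappa\sup_y\mu\{A:y\in A\}$.

*Proof.* By restricting and normalizing, we may assume that $\mu$ is a probability on $\partial D$. Among $j$ independent draws from $\mu$, at least $j/(N\kappa)$ share a point. Let $j\to\infty$ and apply (E1) to the dual class. ∎

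Put $\nu=\int\Lambda_x\,P(dx)$. If every record in $E$ contains $y$, then CAR gives
$$
\nu(E)=\int\Lambda_y\{A\in E:x\in A\}\,P(dx)=\int_EP(A)\,\Lambda_y(dA).
$$
Define $g(dA)=\nu(dA)/P(A)$ on $\{P(A)>0\}$. Then $g=\Lambda_y$ on the non-null records containing $y$. Consequently, $X$ has law $P_A$ given a non-null record $A$, and
$$
g\{A\ni y\}\le1-\varepsilon,\qquad\nu\{A\ni y:P(A)<s\}\le s.\tag{A.1}
$$
By Lemma 1, for $D\in\mathcal C_N$,
$$
g(\partial D)\le N\kappa,\qquad\nu\{A\in\partial D:P(A)<s\}\le N\kappa s.\tag{A.2}
$$
Letting $s\downarrow0$ shows that a null record almost surely reveals $1_D(X)$. Therefore $J=1-\mathcal I$ satisfies
$$
J1_D=\int_{\partial D}\{1_{A\cap D}-P_A(D)1_A\}\,g(dA)\qquad P\text{-a.e.}\tag{A.3}
$$
The norm of $J$ is at most $1-\varepsilon$ on $L^2(P)$ and at most $2$ on $L^1(P)$. By (A.2) and (A.3), for $f\in\mathcal F$ the function $J^tf$ has a version in $\mathcal M_{t+1}\{(2\kappa)^tt!\}$. We always use this version.

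### A.2 A growth bound for random intervals

The *load* of a weighted family of intervals at a point is the total weight of those containing the point.

**Lemma 2.** Consider a finite family of intervals $I$ of a totally ordered set, with weights $w(I)$ and load at most $b$ everywhere. Give each interval at most $\kappa$ *marks*, which are points inside it. Let $K_t(I)$, $t\ge1$, be independent Poisson variables with means $w(I)$.

Start from a set $Y_0$ of at most $k$ points. At time $t$, call $I$ *activated* if $K_t(I)\ge1$ and $I$ meets $Y_{t-1}$. Form $Y_t$ by adding to $Y_{t-1}$ the marks of the activated intervals, and let $a(t)$ be the number of these intervals. Then, for all $q\ge1$ and $0<r<1$,
$$
\sum_{t\ge1}r^t\|a(t)\|_q\le C(b,\kappa,k,q,r).
$$

*Proof.* Only the marks and $Y_0$ matter, so we may assume that the ordered set is finite. Fix $\vartheta>0$, to be chosen below.

*Step 1: levels.* We assign each interval a level in $\{1,\dots,\lfloor b/\vartheta\rfloor+1\}$. Suppose that the intervals still unassigned at stage $j$ have load at most $b_j=b-(j-1)\vartheta$.

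Scan from left to right. Close the current cell as soon as the unassigned intervals contained in it have load exceeding $b_j-\vartheta$ at one of its points. Call the last point of a closed cell a *cut point*. Any points left at the end form a final cell. These are the *$j$-cells*. Assign level $j$ to the unassigned intervals that contain a cut point.

Each remaining interval lies in one $j$-cell and avoids its cut point. So the remaining intervals have load at most $b_j-\vartheta$. At the last stage $b_j-\vartheta<0$, every point is a cut point, and all intervals are assigned.

A level-$j$ interval meeting a given $j$-cell contains one of the two cut points that bound the cell. Such intervals therefore have total weight at most $2b$.

Call a level-$j$ interval *long* if it meets at least three $j$-cells. A closed cell has a point where the intervals inside the cell already have load above $b_j-\vartheta$. Hence the long intervals covering it have total weight at most $\vartheta$. A long interval meeting a cell covers a closed cell that is either this cell or a neighbor. So the long intervals meeting a given $j$-cell have total weight at most $3\vartheta$.

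*Step 2: occupied cells.* Let $c_j(t)$ be the number of $j$-cells meeting $Y_t$. Let $a_j(t)$ count the activated intervals of level $j$, and let $a_j'(t)$ count the long ones among them.

For a fixed $j$, call a point a *seed* if it lies in $Y_0$, or is a mark of an activated interval that has level below $j$ or is long of level $j$. Every other activated interval meets at most two adjacent $j$-cells and contains a previously reached point. By induction, each point of $Y_t$ is within $t-s$ cells of a seed added at some time $s\le t$. Thus
$$
c_j(t)\le(2t+1)k+\kappa\sum_{s=1}^t\{2(t-s)+1\}\Big\{a_j'(s)+\sum_{i<j}a_i(s)\Big\}.\tag{A.4}
$$
Given the past, $a_j(s)$ and $a_j'(s)$ are bounded by Poisson variables with means at most $2b\,c_j(s-1)$ and $3\vartheta\,c_j(s-1)$, respectively. A Poisson variable with random mean $\mu$ has $L^q$ norm at most $C_q(1+\|\mu\|_q)$.

*Step 3: summation.* For a sequence $x(t)$ write $\widetilde x=\sum_tr^t\|x(t)\|_q$. These sums are finite because the family is finite. Put $H=\sum_{t\ge0}(2t+1)r^t$. Step 2 gives
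$$
\widetilde c_j\le H\Big(k+\kappa\widetilde a_j'+\kappa\sum_{i<j}\widetilde a_i\Big),\qquad
\widetilde a_j'\le C_q(H+3\vartheta\widetilde c_j),\qquad
\widetilde a_j\le C_q(H+2b\widetilde c_j).
$$
Choose $\vartheta=1/(6H\kappa C_q)$. The term in $\widetilde c_j$ on the right of the first inequality then has coefficient $1/2$ and can be absorbed. Induction over the bounded number of levels bounds every $\widetilde a_j$. ∎

### A.3 Geometric decay of the Neumann series

Put $\eta=\varepsilon/2$. Let $Q$ be a probability measure and $\widehat g$ a finitely supported measure on $\mathcal A$. Let $m$ be a measure on $\mathcal X$ of mass at most $3$. Suppose that, for all $x$ and all $A$ in the support of $\widehat g$,
$$
\widehat G(x):=\widehat g\{A\ni x\}\le1-\eta,\qquad Q(A)>0,\qquad m(A)\le(1+8/\varepsilon)Q(A).\tag{A.5}
$$
Define, pointwise,
$$
\Pi_A\phi=1_A(\phi-Q_A\phi),\qquad\widehat J\phi=\int\Pi_A\phi\ \widehat g(dA).
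$$

**Lemma 3.** There are $p>2$ and $\lambda_1<1$, depending only on $(v,\kappa,\varepsilon)$, with the following properties for every $B\in\mathcal C_k$ and $t\ge0$.

(i) $\|\widehat J^t1_B\|_{L^p(m)}\le C\lambda_1^t$.

(ii) Suppose a signed measure $\sigma$ satisfies $|\sigma|\le m$ and
$$
|\sigma(D)|\le\rho N^4m(D)^{1/p}\quad\text{for all }N\ge1\text{ and }D\in\mathcal C_N.\tag{A.6}
$$
Then $|\sigma(\widehat J^t1_B)|\le C_k\,\rho\,\lambda_1^t$.

*Proof.* Let $K_t(A)$ be independent Poisson variables with means $\widehat g(A)/\eta$. Expectations in this proof refer only to these variables. Define
$$
J_t=\eta\sum_AK_t(A)\Pi_A,\qquad\phi_0=1_B,\qquad\phi_t=J_t\phi_{t-1}.
$$
By independence, $E\phi_t=\widehat J^t1_B$ pointwise.

*Step 1: the size of $\phi_t$.* Write $J_t\phi=G_t\phi-U_t\phi$, where
$$
G_t(x)=\eta\sum_{A\ni x}K_t(A),\qquad U_t\phi(x)=\eta\sum_{A\ni x}K_t(A)\,Q_A\phi .
$$
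We have $EG_t(x)^2\le(1-\eta)^2+\eta(1-\eta)=1-\eta$ and $EG_t(x)^4\le C$.

For $2\le p\le4$, Jensen's inequality gives
$$
|U_t\phi(x)|^p\le G_t(x)^{p-1}\,\eta\sum_{A\ni x}K_t(A)\,Q_A|\phi|^p .
$$
For $A\ni x$, the Poisson identity yields
$$
E\{\eta K_t(A)G_t(x)^{p-1}\}=\widehat g(A)\,E\{G_t(x)+\eta\}^{p-1}\le C\widehat g(A).
$$
Integrating over $x$ and using (A.5), we obtain
$$
E\|U_t\phi\|_{L^p(m)}^p\le C\int\frac{m(A)}{Q(A)}\,Q(1_A|\phi|^p)\,\widehat g(dA)\le C'\|\phi\|_{L^p(Q)}^p.\tag{A.7}
$$
The same bound holds with $Q$ in place of $m$. In particular, $E\|J_t\phi\|^4_{L^4(Q)}\le C\|\phi\|^4_{L^4(Q)}$.

On $L^2(Q)$, each $\Pi_A$ is an orthogonal projection and $\|\Pi_A\phi\|^2\le Q(1_A|\phi|^2)$. Hence $0\le\widehat J\le1-\eta$, and
$$
E\|J_t\phi\|^2=\|\widehat J\phi\|^2+\eta\langle\phi,\widehat J\phi\rangle\le(1-\eta)\|\phi\|^2 .
$$
Apply the Riesz–Thorin theorem to $\phi\mapsto J_t\phi$, and Hölder's inequality to $G_t(x)$. This gives $p\in(2,4)$ and $\lambda<1$, depending only on $\varepsilon$, such that
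$$
E\|J_t\phi\|^p_{L^p(Q)}\le\lambda^p\|\phi\|^p_{L^p(Q)},\qquad EG_t(x)^p\le\lambda^p .
$$
Therefore $E\|\phi_t\|_{L^p(Q)}^p\le\lambda^{pt}$. Put $e_t=(E\|\phi_t\|^p_{L^p(m)})^{1/p}$. Independence and (A.7) give $e_t\le\lambda e_{t-1}+C\lambda^{t-1}$, so
$$
e_t\le C(t+1)\lambda^t.\tag{A.8}
$$
This proves (i) for any $\lambda_1>\lambda$.

*Step 2: the complexity of $\phi_t$.* All records in this step belong to the support of $\widehat g$. Let $I_A$ be the smallest interval containing $A$, and give it weight $\widehat g(A)/\eta$. If $y\in I_A$, then either $y\in A$ or the threshold $\{x\succ y\}$ splits $A$. By Lemma 1, the load is at most $(1+\kappa)/\eta$.

We next choose at most $\kappa$ marks in $I_A$ such that $I_{A'}$ contains one of them whenever $A$ splits $A'$. Start with $\kappa$ points piercing these records $A'$, and keep those that lie in $I_A$. Suppose a piercing point $y$ lies above $I_A$. Choose a point of $A\cap A'$ for each such $A'$ containing $y$, and replace $y$ by the largest chosen point. It lies in $A$ and in each of the corresponding intervals $I_{A'}$. A point below $I_A$ is treated symmetrically.

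Let $Y_0$ consist of $k\kappa$ points piercing the records split by any of the $k$ members of $\mathcal B$ that define $B$. Run the process of Lemma 2 with the variables $K_t(A)$.

We claim that $\phi_t$ is constant on each cell of the partition generated by these $k$ members and the records activated up to time $t$. Suppose this holds at time $t-1$. If $\Pi_A\phi_{t-1}$ is not identically zero, then some generating set splits $A$, so $I_A$ meets $Y_{t-1}$. Thus only activated records contribute to $\phi_t$, and the claim follows.

The number of generating sets is at most $N_t=k+\sum_{s\le t}a(s)$. By Lemma 2, for every $q\ge1$ and $0<r<1$,
$$
\|N_t\|_q\le C_{k,q,r}\,r^{-t}.\tag{A.9}
$$

*Step 3: conclusion.* The partition has at most $(N_t+1)^v$ cells, each in $\mathcal C_{N_t}$. On a cell $D$, the constant value of $|\phi_t|$ multiplied by $m(D)^{1/p}$ is at most $\|\phi_t\|_{L^p(m)}$. So (A.6) implies
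$$
|\sigma(\phi_t)|\le\rho\,(N_t+1)^{v+4}\,\|\phi_t\|_{L^p(m)} .
$$
Take expectations, and use the Cauchy–Schwarz inequality, (A.8), and (A.9) with $q=2(v+4)$. This gives
$$
|\sigma(\widehat J^t1_B)|\le C_k\,\rho\,(t+1)\big(\lambda r^{-(v+4)}\big)^t .
$$
Choose $r<1$ and $\lambda_1$ with $\lambda r^{-(v+4)}<\lambda_1<1$. ∎

### A.4 Proof of Theorem 2

Write $Q=\widehat P$ and $\delta=(\log n)^2/n$. Call an incomplete record *large* if $P(A)\ge\delta$, and *small* otherwise. Let $\widehat g$ put mass $1/\{nP(O_i)\}$ at each large record $O_i$ in the sample. Then $E\widehat g=g$ on large records. Put $m=P+P_n+Q$. These objects are used only in the proof.

*Step 1: a good event.* Apply (E1) to the dual class with the weights $\delta\,1(A\text{ large})/P(A)$ and $1(A\text{ small})$. By (A.1), the means are at most $(1-\varepsilon)\delta$ and $\delta$, respectively, and the second moments are at most $\delta$. The maximal deviations are thus $O_p(\delta/\sqrt{\log n})$. With probability tending to one, $\widehat G\le1-\eta$ everywhere, and no point lies in more than $2n\delta$ of the sampled small records.

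Condition on the $i$th record being a large record $A$. By Chernoff's inequality, outside probability $2\exp(-c'n\delta)$, at least $n\varepsilon P(A)/2$ complete observations fall in $A$, and $P_n(A)\le3P(A)$. Equation (1) then gives $Q(A)\ge\varepsilon P(A)/2$. A union bound over $i$ shows that (A.5) holds with probability tending to one. We work on the intersection of these events.

*Step 2: an exact identity.* Define the signed measures
$$
\Delta=\frac1n\sum_{i:\,O_i\text{ large}}P_{O_i}+\frac1n\sum_{\text{other }i}\delta_{X_i}-P,\qquad
R=\frac1n\sum_{i:\,O_i\text{ small}}(Q_{O_i}-\delta_{X_i}),
$$
where $\delta_x$ is the point mass at $x$. For bounded $\phi$ we have $Q(\widehat J\phi)=0$ and
$$
P(\widehat J\phi)=\frac1n\sum_{i:\,O_i\text{ large}}(P_{O_i}\phi-Q_{O_i}\phi).
$$
Combining these with (1) gives
$$
(Q-P)(\phi-\widehat J\phi)=\Delta(\phi)+R(\phi).
$$
Apply this to $\phi=\widehat J^t1_B$ and sum over $t$. The telescoping remainder tends to zero by Lemma 3(i). Hence, for $B\in\mathcal C_k$,
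$$
(Q-P)(B)=\sum_{t\ge0}(\Delta+R)(\widehat J^t1_B).\tag{A.10}
$$

*Step 3: the root-$n$ rate.* We verify (A.6) for both measures.

Equation (1) gives $|R|\le Q+P_n\le m$. For $D\in\mathcal C_N$, only small records split by $D$ contribute to $R(D)$. They are pierced by $N\kappa$ points, so $|R(D)|\le2N\kappa\delta$. Together, these bounds give (A.6) for $R$ with
$$
\rho_R=(2\kappa\delta)^{1-1/p}=o(n^{-1/2}).
$$

The first sum in $\Delta$ has density $\widehat G\le1$ with respect to $P$, so $|\Delta|\le P+P_n\le m$. Moreover, $\Delta$ is the conditional expectation of $P_n-P$ given the large records and the outcomes of all other participants. By Jensen's inequality, (E1) and (E2) therefore hold for $\Delta$. In particular,
$$
E\sup_{D\in\mathcal C_N,\ P(D)\le r}|\Delta(D)|\le CN^2\left\{\sqrt{r\log(e/r)/n}+\log(e/r)/n\right\}.
$$
Multiply by $r^{-1/p}$ and sum over dyadic $r$ between $1/(2n)$ and $1$. Since $p>2$, the variables
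$$
Z_N=\sqrt n\sup_{D\in\mathcal C_N}\frac{|\Delta(D)|}{\max\{P(D),1/n\}^{1/p}}
$$
satisfy $EZ_N\le CN^2$. If $m(D)\ge1/n$, the denominator is at most $m(D)^{1/p}$. If $m(D)<1/n$, then $|\Delta(D)|\le m(D)\le n^{-1/2}m(D)^{1/p}$. So (A.6) holds for $\Delta$ with
$$
\rho_\Delta=n^{-1/2}\Big(1+\sum_NN^{-4}Z_N\Big)=O_p(n^{-1/2}).
$$

Lemma 3(ii) and (A.10) now yield, for each fixed $k$,
$$
\sup_{B\in\mathcal C_k}|Q(B)-P(B)|=O_p(n^{-1/2}).\tag{A.11}
$$
This proves the first assertion of the theorem. Integrating (A.10) over thresholds also gives, for $f\in\mathcal F$ and every $t_0$,
$$
\Big|(Q-P)f-\sum_{t<t_0}\Delta(\widehat J^tf)\Big|\le C(\rho_R+\rho_\Delta\lambda_1^{t_0}).\tag{A.12}
$$

*Step 4: convergence of the operator.* We show that, for fixed $N$,
$$
\sup_{D\in\mathcal C_N}\|(\widehat J-J)1_D\|_{L^1(P)}=o_p(1).\tag{A.13}
$$
Fix $s>0$ and take $n$ so large that $\delta<s$. By Lemma 1, both $g(\partial D)$ and $\widehat g(\partial D)$ are at most $N\kappa$. So the records with $P(A)<s$ contribute at most $2N\kappa s$.

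For records with $P(A)\ge s$, (A.11) shows that $Q_A(D)-P_A(D)=o_p(1)$ uniformly. Since $\int P(A)\,\widehat g(dA)\le1$, replacing $Q_A(D)$ by $P_A(D)$ costs $o_p(1)$ in $L^1(P)$. What remains is the function
$$
x\mapsto\int\{1_D(x)-1_D(y)\}\,\xi(x,y)\,P(dy),\qquad
\xi(x,y)=\int_{P(A)\ge s}\frac{1(x,y\in A)}{P(A)}\,(\widehat g-g)(dA).
$$
Here $\xi(x,y)$ is a centered average of independent terms in $[0,s^{-2}]$. The $L^1(P)$ norm of the function is at most $\iint|\xi|\,dP\,dP$, which does not depend on $D$ and has mean at most $s^{-2}n^{-1/2}$. Letting $n\to\infty$ and then $s\to0$ proves (A.13).

*Step 5: linearization.* Formula (A.3) also holds for $\widehat J$, with $(Q,\widehat g)$ in place of $(P,g)$. Thus $\widehat J^tf\in\mathcal M_{t+1}\{(2\kappa)^tt!\}$. Using
$$
\widehat J^{t+1}f-J^{t+1}f=(\widehat J-J)\widehat J^tf+J(\widehat J^tf-J^tf)
$$
and (A.13), induction shows that $\widehat J^tf-J^tf$ is $o_p(1)$ in $L^1(P)$ for each fixed $t$. It is bounded, so it is also $o_p(1)$ in $L^2(P)$. By (E2) for $\Delta$,
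$$
\Delta(\widehat J^tf-J^tf)=o_p(n^{-1/2}).\tag{A.14}
$$

Put $u=\mathcal I^{-1}f=\sum_{t\ge0}J^tf$ and $u_0=\sum_{t<t_0}J^tf$. Define
$$
\Delta_0(\phi)=\frac1n\sum_iE\{\phi(X_i)\mid O_i\}-P\phi .
$$
For $D\in\mathcal C_N$, the difference $(\Delta-\Delta_0)(1_D)$ is a centered average to which only small records split by $D$ contribute. By (A.2), its variance is at most $N\kappa\delta/n$. Minkowski's inequality then gives $(\Delta-\Delta_0)(u_0)=o_p(n^{-1/2})$ for fixed $t_0$. Finally,
$$
E\,\Delta_0(u-u_0)^2\le\frac{(1-\varepsilon)^{2t_0}}{\varepsilon^2n}.
$$
Combine these bounds with (A.12) and (A.14). Letting $n\to\infty$ and then $t_0\to\infty$ gives $(Q-P)f=\Delta_0(u)+o_p(n^{-1/2})$. Since $Pu=P\mathcal Iu=Pf$, this is the claimed expansion. ∎

### A.5 Proofs of Theorem 1(a) and Corollary 1

Bilinearity gives
$$
\widehat p_W-\theta\widehat p_L=p_L\sum_z(\widehat P_z-P_z)f_z+(\widehat P_a-P_a)\psi,
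$$
where
$$
\psi(x)=\int\{1(x\succ y)-\theta\,1(x\prec y)\}\,(\widehat P_b-P_b)(dy).
$$
Up to additive constants and bounded multiples, $f_a$, $f_b$ and $\psi$ belong to $\mathcal F$. The function $\psi$ is independent of group $a$, and $\|\psi\|_\infty=O_p(n^{-1/2})$ by Theorem 2.

Apply Theorem 2 to $\psi$, conditionally on group $b$. The linear term has conditional variance at most $\|\psi\|_\infty^2/(\varepsilon n_a)$, so $(\widehat P_a-P_a)\psi=o_p(n^{-1/2})$. Next apply the theorem to $f_a$ and $f_b$, noting that $P_zf_z=0$. Dividing by $\widehat p_L=p_L+o_p(1)$ proves (2).

Each $\mathcal I_z^{-1}f_z$ is a uniformly bounded partial sum of its Neumann series plus a tail that is uniformly small in $L^2$. Hence the $\varphi_z$ are uniformly square integrable.

For efficiency, hold the mechanism fixed and perturb $P_z$ with a bounded mean-zero score $s$. The observed score is $E\{s(X)\mid O\}$, and
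$$
E\big[\varphi_z(O)\,E\{s(X)\mid O\}\big]=P_z(sf_z).
$$
The right side is the derivative of $\theta$ along this path. Since $\varphi_z$ lies in the closure of these observed scores, it is the canonical gradient when the mechanism is known. The convolution theorem gives the stated optimality.

Uniform normality follows from (2) and Lindeberg's theorem. A random half of each group is itself an independent sample from that group's law, so (2) also applies to $\theta^*$. Subtracting the two expansions gives
$$
\theta^*-\widehat\theta=\sum_z\frac1{n_z}\sum_is_{zi}\,\varphi_z(O_{zi})+o_p(n^{-1/2}),
$$
where $s_{zi}=1$ in the selected half and $s_{zi}=-1$ otherwise. Given the data, the leading term has variance $\sigma_n^2\{1+o_p(1)\}$. Uniform square integrability gives the Lindeberg condition in probability, so the term is conditionally asymptotically normal by Hájek (1960). The remainder is conditionally negligible in probability, by Markov's inequality. These statements hold along every admissible sequence of laws, which proves the corollary. ∎

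### A.6 Proof of Theorem 1(b)

We use the $(p,q)$-theorem of Matoušek (2004). Suppose any $j$ sets of a system generate $o(j^{k})$ cells. Then for every $\ell\ge k$ there is a constant $T$ with the following property. If, in a finite subfamily, among every $\ell$ sets some $k$ have a common point, then the subfamily can be pierced by $T$ points.

Take $k=v+1$. Since $\kappa=\infty$, for arbitrarily large $\ell$ there are $B\in\mathcal B$ and records $A_1,\dots,A_\ell$ split by $B$, with no point in more than $v$ of them. If the piercing numbers are unbounded for thresholds alone, we take $B$ to be a threshold.

Choose $x_i\in A_i\cap B$ and $y_i\in A_i\setminus B$. Join $i$ and $j$ if either record contains a chosen point of the other. This graph has average degree at most $4(v-1)$, so it has an independent set of size at least $\ell/(4v)$. Passing to that set, we may assume that $x_i$ and $y_i$ lie in $A_j$ only when $j=i$.

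Put $\omega=(1-\varepsilon)/(v+2)\le1/3$. In each case below we keep an arbitrarily large even number $N$ of the pairs $(x_i,y_i)$, and draw a uniformly random half $H$ of their indices. In group $a$, for $i\in H$, the record $A_i$ is reported with probability $\omega$ whenever $X\in A_i$. Group $b$ is always completely observed and has a fixed outcome $s$. A mass assigned to a list of points is spread uniformly over the list.

*Case 1: $B$ is a threshold.* Let $s$ be the smallest $x_i$, and discard that pair. Then $y_i\prec s\prec x_i$ for all remaining $i$. Consider two hypotheses for group $a$.

- Under hypothesis 1, the points $(x_i)_{i\in H}$ have mass $1/(2-\omega)$, and $(y_i)_{i\notin H}$ have mass $(1-\omega)/(2-\omega)$.
- Under hypothesis 0, the roles of $x$ and $y$ are exchanged.

The win ratios are $1/(1-\omega)$ and $1-\omega$, and $p_L\ge2/5$. The three types of observation, namely some $x_i$, some $y_i$ and some $A_i$, have the same probabilities under both hypotheses.

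*Case 2: the piercing numbers for thresholds are bounded by some $\kappa_1$.* For large $\ell$, the set $B$ is then a record. Let $s$ be a median of the $x_i$. At most $v\kappa_1$ pairs have their two points on opposite sides of $s$. Keep $N$ pairs that lie entirely above $s$, and let $t\prec s$ be the point $y_j$ of a pair entirely below it. Then $s\in B$ and $t\notin B$, and neither point lies in a retained $A_i$.

In addition to the records $A_i$, report $B$ with probability $\beta$ whenever $X\in B$. Give $t$ mass $(1+\omega)/4$ under both hypotheses. The other masses and $\beta$ are as follows, where $\gamma=(2-\omega)/(2-3\omega)$.

| | $x$-points | $y$-points | $s$ | $\beta$ |
|---|---|---|---|---|
| Hypothesis 1 | $1/4$ on $H$ | $(1-\omega)/4$ off $H$ | $1/4$ | $\omega$ |
| Hypothesis 0 | $\gamma(1-2\omega)/4$ off $H$ | $1/4$ on $H$ | $\gamma(1-\omega)/4$ | $1-1/\gamma$ |

Under either hypothesis, the observation types $x_i$, $y_i$, $A_i$, $s$, $B$ and $t$ have probabilities
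$$
\tfrac14\,(1-2\omega,\ 1-\omega,\ \omega,\ 1-\omega,\ 2\omega,\ 1+\omega).
$$
The loss probability is $(1+\omega)/4$ under both. The masses at $s$ differ by $\omega^2/\{4(2-3\omega)\}$. Hence the win ratios differ by
$$
\frac{\omega^2}{(2-3\omega)(1+\omega)}>\frac{\omega^2}2 .
$$

*Conclusion.* In both cases the mechanisms are CAR. Since $\beta\le2\omega$, an incomplete record has conditional probability at most $(v+2)\omega=1-\varepsilon$. All the laws therefore belong to $\mathcal P$, and their win ratios do not depend on $H$.

The sequence of observation types has the same law under the two hypotheses. Given the types, the observed indices are all distinct with probability at least $1-n_a^2/N$. On that event, after averaging over $H$, they are uniform over distinct tuples by symmetry. The two averaged laws of the data are thus within total variation $2n_a^2/N$, which is below $1/3$ for large $N$.

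The two values of $\theta$ differ by more than $\omega^2/2$. Consequently, under at least one hypothesis and for some $H$, any estimator errs by at least $\omega^2/4$ with probability at least $1/3$. ∎
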